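\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{HAVE: A Prior-free Long-term Truthful Auction with Social Cost Ratio $H_k+1$ for Crowdsensing with Participation Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In real-time privacy-preserving data aggregation, a platform must buy enough noisy reports for each of $k$ tasks in every time slot, and must use each user often enough to retain her. The virtual queue auction proposed for this problem is truthful within a slot, but a user who looks one slot ahead can manipulate it. We propose HAVE, a polynomial-time auction in which truthful bidding is an exact equilibrium for users who maximize their undiscounted total utility. HAVE multiplies each user's bids by one random number, fixed for the whole horizon, and lets losers volunteer at their critical prices. It allows any monotone participation requirements and any bounded exogenous cost process, and the platform needs no prior. If bids are published after bidding closes in each slot and users volunteer optimally, the expected social cost in the truthful equilibrium is at most $H_k+1$ times that of the best on-line policy that knows the prior and sees the true costs. Here $H_k$ is the $k$th harmonic number, the greedy ratio for a single slot. The leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For one task the ratio is $2$, which is optimal among prior-free mechanisms that secure coverage from cost bids alone. In contrast, memoryless auctions with volunteering have ratio $\Omega(\log n/(\log\log n)^2)$ with $n$ users. We also treat users who learn, and give a sealed-bid black-box version under a conditional independence assumption.
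\end{abstract}

\section{Introduction}

\subsection{Motivation}
A crowdsensing service such as a live traffic map needs fresh data in every time slot. Its Fusion Center (FC) buys the data from Participatory Users (PUs). The PUs add noise for privacy, so each task needs several reports. The service also needs its PUs to stay, and a PU who is seldom used tends to leave.

Zhang, He, Zhang and Chen \cite{lepa} formalized this problem. In each slot the selected PUs must form a set multicover, and over the horizon each PU must be selected in a fraction $D$ of the slots. Their mechanism, LEPA, keeps a virtual queue $q_i$ for each PU, subtracts $q_i/\gamma$ from her bid for a tuning parameter $\gamma$, and runs a greedy auction with critical payments.

The truthfulness and approximation theorems for LEPA concern one slot, and truthfulness does not extend to two. Suppose that one report is needed per slot, two PUs both have backlog $D$, and two slots remain. PU 1 has cost $1$ in both slots, and PU 2 has costs $1+D/\gamma$ and $1+2D/\gamma$. Truthful bids earn PU 1 a utility of $2D/\gamma$. If she loses the first slot on purpose, her backlog raises her next payment and she earns $3D/\gamma$. The long-lived PUs that the platform wants to keep are exactly those who can do this. We therefore ask whether an efficient auction can be truthful over the whole horizon, meet all requirements, and have a long-term cost close to the optimum.

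There are three obstacles. First, a price that reacts to a PU's record invites her to manipulate that record. Second, a PU has a private cost in every slot, so the problem is a multidimensional covering problem. The VCG mechanism is NP-hard to run for it, and the usual maximal-in-range substitutes give no bounded ratio \cite{dr,ms}. Third, the best slots in which to use a PU depend on her future costs, about which FC knows nothing.

A natural response is to let each PU choose. FC runs a static auction and allows any loser to \emph{volunteer} at her critical price. This is truthful, but it can be very wasteful. Let each of $n$ PUs have to work in one of two slots. The first slot needs one report, and costs $1$ for one PU and $1+1/(2n)$ for the others. The second needs no report, has price $0$, and costs $1/n$ for everyone. Every loser volunteers in the first slot, where the price $1$ covers almost all her cost. The total cost is at least $n$, while the optimum is below $2$.

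We show that one random number per PU removes this waste.

\subsection{Summary of Main Contributions}
We propose HAVE.\footnote{\underline{H}andicapped \underline{A}uction with \underline{V}olunt\underline{E}ers.} Let $\Delta\le k$ bound the number of tasks that a PU can perform in a slot, and let $H=H_\Delta=1+\frac12+\dots+\frac1\Delta$. HAVE gives each PU a permanent \emph{handicap}, uniform on $[1,1+1/H]$. In every slot it runs the greedy auction on the handicapped bids, publishes the bids, and admits volunteers. Costs are bounded and are not affected by the mechanism. They may otherwise be non-stationary and correlated across PUs and slots.

\begin{itemize}
\item \textbf{Long-term truthfulness.} When the other PUs bid truthfully, no multi-slot strategy gains from a false cost or a concealed capability, on any sample path (Theorem~\ref{thm:truth}).

\item \textbf{Social cost.} With truthful bids and optimal volunteering, the expected social cost is at most $H+1$ times that of the best on-line policy that knows the distribution and the true costs (Theorem~\ref{thm:main}). The ratio does not depend on the horizon, the number of PUs, the range of costs or the participation requirements. Quotas and deadlines are met with probability one.

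\item \textbf{Lower bounds.} The leading term of the ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For one task, the ratio $2$ is optimal among prior-free mechanisms that secure coverage from cost bids alone. No memoryless auction with volunteering has a constant ratio (Theorems~\ref{thm:lower} and~\ref{thm:memoryless}).

\item \textbf{Extensions.} For quotas and i.i.d.\ slots, PUs who do not know the distribution can use a simple rule that adds $o(T)$ to the cost over $T$ slots (Corollary~\ref{cor:learn}). If PUs know their own costs in advance, the ratio $H+1$ is achieved in dominant strategies (Corollary~\ref{cor:offline}). Under a conditional independence assumption, any monotone $\beta$-approximate covering rule gives a sealed-bid long-term auction with ratio $\beta+\sqrt{2\beta}+1$ (Theorem~\ref{thm:blackbox}).
\end{itemize}

Our main objective is social cost, whereas \cite{lepa} minimizes payment. We obtain the ratio $H+1$ for payment only under further conditions: requirements are hard, individual rationality is ex ante, and FC knows one expectation per PU (Corollary~\ref{cor:pay}).

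\subsection{Organization of This Paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:mech} describes HAVE, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:eval} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
Lee and Hoh \cite{leehoh} retained crowdsensing users by giving virtual credit to losers. Gao, Hou and Huang \cite{gao} combined VCG payments with Lyapunov optimization \cite{neely}. LEPA \cite{lepa} added local privacy, accuracy constraints and a polynomial-time greedy rule. The incentive guarantees of \cite{gao,lepa} treat the queues as given. We take our model and the form of the critical price from \cite{lepa}.

Other work addresses forward-looking agents under long-term constraints. The closest is by Dai, Golrezaei and Jaillet \cite{dgj}, who also observe that dual variables can be manipulated. They obtain $\tilde O(\sqrt T)$ welfare regret in a near-truthful equilibrium, for independent stationary values and agents who discount at a fixed rate. Yin, Agrawal and Zeevi \cite{yaz} obtain approximate incentive compatibility without money for identically distributed agents. Fallah, Jordan and Ulichney \cite{fju} characterize revenue-optimal repeated single-item auctions with group quotas and known independent priors. The efficient mechanisms of \cite{bv,as} need the prior and an optimal policy. Cs\'oka \cite{csoka} has the players report their priors and gives them utility guarantees, again using an optimal policy. These results are sharper than a multiplicative ratio where they apply. HAVE accepts such a ratio, and in return is exactly truthful without discounting, stationarity, independence, a prior at FC or exact optimization. We know of no earlier mechanism with a bounded ratio under these conditions.

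For multidimensional covering, Dughmi and Roughgarden \cite{dr} noted the failure of maximal-in-range methods. Minooei and Swamy \cite{ms} introduced threshold mechanisms, which price each object of an agent from the bids of the other agents. Their ratio for vertex cover on general graphs grows with the number of objects per agent. HAVE uses prices of this kind in a different domain, where a PU's objects lie in different slots and are linked by her participation requirement.

Our analysis uses two known tools. Lemma~\ref{lem:greedy} is the greedy analysis of Dobson and Wolsey \cite{dobson,wolsey}, stated with critical values in the spirit of Lucier and Borodin \cite{lb}. Lemma~\ref{lem:envelope} rests on the envelope argument \cite{milgrom}. Randomized comparisons of bids have also been used to improve efficiency in auto-bidding \cite{mehta}. The new step here is to keep one perturbation for the whole horizon and apply the envelope argument to it.

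\section{Problem Formulation}\label{sec:model}

\subsection{System Overview}
There are $n$ PUs, $k$ tasks and slots $t=1,\dots,T$. In slot $t$, PU $i$ can perform a set $\Gamma_i(t)$ of at most $\Delta$ tasks. If she works in that slot, written $x_i(t)=1$, she reports on these tasks and incurs a cost $c_i(t)\in[0,\bar c]$. Otherwise $x_i(t)=0$. Task $j$ needs an integer number $r_j(t)\ge0$ of reports. A set $S$ of PUs is \emph{feasible} in slot $t$ if
\[
|\{i\in S: j\in\Gamma_i(t)\}|\ge r_j(t)\qquad\text{for every task } j .
\]
We assume that the set of all PUs is feasible.

The \emph{state} of slot $t$ is $\omega(t)=(r(t),(\Gamma_i(t),c_i(t))_{i\le n})$. The sequence of states has an arbitrary joint distribution $\mathcal D$ and does not depend on anyone's actions. FC knows $\Delta$ and $\bar c$, but not $\mathcal D$. We write $a^+=\max\{a,0\}$.

\subsection{Privacy versus Accuracy}
As in \cite{lepa}, a reading with range $\zeta$ is perturbed by Laplace noise of scale $\zeta/\epsilon$, which makes that report $\epsilon$-locally differentially private \cite{dmns}. The noise in an average of $r$ reports has variance $2\zeta^2/(\epsilon^2r)$. By Chebyshev's inequality, $r_j=\lceil 2\zeta^2/(\epsilon^2\alpha_j^2\delta_j)\rceil$ reports keep this noise below $\alpha_j$ with probability at least $1-\delta_j$. The cost $c_i(t)$ is the sum of a sensing cost and a privacy cost. Privacy enters the rest of the paper only through $r_j(t)$ and $c_i(t)$.

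\subsection{Auction Model}
In slot $t$ the requests $r(t)$ are announced, and PU $i$ privately learns $(\Gamma_i(t),c_i(t))$. She bids a set $\hat\Gamma_i(t)\subseteq\Gamma_i(t)$ and a cost $b_i(t)\in[0,\bar c]$. Beyond this she observes only what FC tells her.

\begin{definition}[Participation requirement]
The requirement of PU $i$ is a coordinatewise nonincreasing function $g_i:\{0,1\}^T\to[0,\infty]$ with $g_i(1,\dots,1)=0$. It is \emph{hard} if its only values are $0$ and $\infty$.
\end{definition}

The \emph{quota} of \cite{lepa} is the hard requirement $\sum_tx_i(t)\ge d$, where $d=\lceil DT\rceil$. A \emph{window} requirement asks for work at least once in every $L$ consecutive slots, which is the dropout rule in the simulations of \cite{lepa}. Hard requirements are terms of the contract that a PU accepts on joining. Finite values of $g_i$ model her own loss from idleness, or a loss of FC that is charged to her.

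\begin{definition}[Cost and utility]
The cost of a schedule $x\in\{0,1\}^T$ to PU $i$ is
\[
K_i(x)=\sum_t c_i(t)x(t)+g_i(x).
\]
With a fixed retainer $R_i$ and prices $p_i(t)$, her utility is $U_i=R_i+\sum_tp_i(t)x_i(t)-K_i(x_i)$. The \emph{social cost} is $\sum_iK_i(x_i)$.
\end{definition}

\subsection{Design Objective}
\begin{definition}[Long-term truthfulness]
A mechanism is \emph{long-term truthful} if, for every strategy $\sigma$ of a PU, she has a strategy $\sigma'$ that always bids truthfully and has the following property. Whenever the other PUs bid truthfully, $\sigma'$ earns at least as much as $\sigma$, for every state sequence, every outcome of all coins, and all other actions of the other PUs.
\end{definition}

This definition involves no beliefs, and it covers deviations that span many slots.

\begin{definition}[Individual rationality]
A mechanism is \emph{ex ante} individually rational if $\E U_i\ge0$ for all $i$ in equilibrium. It is \emph{ex post} individually rational if $U_i\ge0$ almost surely.
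\end{definition}

\section{Long-term Incentive Mechanism}\label{sec:mech}

\subsection{Mathematical Formulation}
Our benchmark is a planner who knows $\mathcal D$, sees the true states and ignores incentives:
\begin{align*}
\OPT=\min\quad&\E\sum_iK_i(x_i)\\
\text{s.t.}\quad&\{i:x_i(t)=1\}\text{ is feasible in every slot }t,\\
&x_i(t)\text{ is a function of }\omega(1),\dots,\omega(t).
\end{align*}
Backward induction gives a minimizer $x^*$, and randomization does not help the planner. If $\mathcal D$ is a point mass, then $\OPT$ is the off-line optimum.

\subsection{On-line Auction Design}
Fix $s>0$ and put $\bar\theta=(1+s)\bar c$. Consider one slot, with declared sets $\hat\Gamma_i$ and weights $w_i\in[0,\bar\theta]$.

The procedure \textsc{Greedy} maintains the set $A$ of tasks that still lack reports. Among the unpicked PUs with $\hat\Gamma_i\cap A\ne\emptyset$, it picks one with the least \emph{ratio} $w_i/|\hat\Gamma_i\cap A|$, breaking ties by index. It stops when there is no such PU.

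To price PU $i$, run \textsc{Greedy} without her. Let $A_m$ be the set of unfinished tasks before step $m$, and let $\pi_m$ be the ratio of the PU picked at that step. If the run stops with unfinished tasks, append one more step with these tasks and $\pi_m=\infty$. The \emph{critical value} of PU $i$ is
\begin{equation}\label{eq:theta}
\theta_i=\min\Big\{\bar\theta,\ \max_m\ \pi_m\,|\hat\Gamma_i\cap A_m|\Big\},
\end{equation}
where $\infty\cdot0=0$ and an empty maximum is $0$. It does not depend on $w_i$, and it is nondecreasing in $\hat\Gamma_i$.

\begin{algorithm}[ht]
\caption{HAVE}\label{alg:have}
\KwIn{the width $s$, equal to $1/H$ unless stated otherwise, and retainers $R_i$}
Pay the retainers. Draw $z_1,\dots,z_n$ independently and uniformly from $[1,1+s]$, and publish them\;
\For{$t=1,\dots,T$}{
Collect all bids, then publish them\;
\textbf{Pricing:} compute each $\theta_i(t)$ by \eqref{eq:theta} from the weights $w_l=z_lb_l(t)$, and set $p_i(t)=\theta_i(t)/z_i$\;
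\textbf{Selection:} hire the set $W(t)=\{i:b_i(t)\le p_i(t)\}$\;
\textbf{Volunteering:} let every other PU decide privately whether to work\;
\textbf{Payment:} pay $p_i(t)$ to each PU $i$ who works\;
}
\end{algorithm}

The prices use neither $\mathcal D$ nor the requirements $g_i$. Volunteering affects no price.

\subsection{Discussions on Practical Implementation}
A PU's app can make the volunteering decisions. It solves a single-agent problem and need not predict who else will volunteer. Corollary~\ref{cor:learn} gives an explicit rule for quotas. As in \cite{lepa}, the privacy guarantee covers readings and not bids. Theorem~\ref{thm:blackbox} treats the case where cost bids must stay sealed.

Truthfulness in HAVE is weak: a PU could overbid and then volunteer, at no gain and no loss. Our cost bounds concern truthful bids, and we make no claim about other equilibria. FC can break this tie by excusing each volunteer with a small probability $\nu$, so that she is credited with the slot but does no work and gets no pay. A false cost that changes whether she is hired then loses at least $\nu|p_i(t)-c_i(t)|$ in expectation. Requirements would then hold for credited slots only, so we analyze $\nu=0$.

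\section{Theoretical Analysis}\label{sec:analysis}
We establish truthfulness, individual rationality, computational complexity and the approximation bound, in this order. We begin with the facts that we need about one slot.

\begin{lemma}\label{lem:greedy}
Let $\hat\Gamma_i=\Gamma_i$ for all $i$, and let $S$ be the output of \textsc{Greedy} on all PUs. Then $S$ is feasible, and:
\begin{enumerate}
\item[(a)] $i\in S$ implies $w_i\le\theta_i$, and $i\notin S$ implies $w_i\ge\theta_i$;
\item[(b)] every feasible set $S^*$ satisfies $\sum_{i\in S}w_i\le H\sum_{i\in S^*}\min\{w_i,\theta_i\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:greedy}. Under truthful bids, part (a) shows that $W(t)$ contains the greedy set $S(t)$. Hence every accuracy requirement is met, whoever volunteers.

\begin{theorem}[Truthfulness]\label{thm:truth}
HAVE is long-term truthful. For every $\mathcal D$, truthful bidding with optimal volunteering is a Bayes--Nash equilibrium, in which all hard requirements hold almost surely.
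\end{theorem}

\begin{proof}
Fix a strategy $\sigma$ of PU $i$. The other PUs' truthful bids do not depend on her actions. From these bids and the handicaps she can therefore simulate $\sigma$, and compute on-line the price $p(t)$ and the decision $x(t)$ that it would produce.

Let $\sigma'$ bid truthfully, and volunteer whenever she is not hired and $x(t)=1$. Denote its prices and schedule by $p'$ and $x'$. By \eqref{eq:theta}, $p'(t)\ge p(t)$. Since $x'\ge x$, we have $g_i(x')\le g_i(x)$. In a slot with $x'(t)>x(t)$ she is hired, so $p'(t)\ge c_i(t)$. Thus $\sigma'$ earns at least as much as $\sigma$.

Under truthful bids, her utility does not depend on the other PUs' volunteering. Her own volunteering is a finite-horizon problem with at most two actions per slot, so backward induction gives an optimal rule. By the preceding argument, this rule is a best response among all strategies. Always working has finite utility, so an optimal rule keeps $g_i$ finite almost surely.
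\end{proof}

\begin{theorem}[Individual rationality]\label{thm:ir}
With $R_i=\min_x\{\bar c\sum_tx(t)+g_i(x)\}$, HAVE is ex ante individually rational. For a quota this retainer is $d\bar c$, and HAVE is ex post individually rational.
\end{theorem}

\begin{proof}
A truthful PU loses nothing in a slot where she is hired, and at most $\bar c$ in a slot where she volunteers. Volunteering only in the slots of the minimizing schedule therefore guarantees $U_i\ge0$. Under a quota, an optimal rule almost surely stops volunteering once the quota is met, because each such slot is a strict loss. So she volunteers at most $d$ times.
\end{proof}

\begin{theorem}[Computational complexity]
FC uses $O(n^3+n^2k)$ arithmetic operations per slot.
\end{theorem}

\begin{proof}
FC runs \textsc{Greedy} $n$ times. A run makes at most $n$ picks, at $O(n+k)$ operations each. It also updates the $n$ numbers $|\hat\Gamma_i\cap A|$ once for each finished task.
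\end{proof}

We now bound the cost, allowing imperfect volunteering. Assume that all bids are truthful. The \emph{regret} $\Reg_i$ of PU $i$ is her optimal expected utility minus her actual expected utility. Let $B_i$ be $T\bar c$ plus the largest finite value of $g_i$.

Let $Y_i$ be the process of her observations other than $z_i$. It consists of the other handicaps and the states revealed so far. A \emph{plan} is a schedule chosen on-line from $Y_i$ and private coins. The analysis depends on the following fact: $Y_i$ determines $c_i(t)$ and $\theta_i(t)$, and is independent of $z_i$.

\begin{lemma}\label{lem:envelope}
Suppose that bids are truthful. For every $s>0$ and every plan $x^\circ$ of PU $i$,
\begin{align*}
\E K_i(x_i)\le{}&\E\sum_tc_i(t)\one\{i\in W(t)\}\\
&+\frac1s\,\E\Big[\sum_tx^\circ(t)\big((1+s)c_i(t)-\theta_i(t)\big)^++(1+s)g_i(x^\circ)\Big]
+2\sqrt{(1+1/s)B_i\Reg_i}.
\end{align*}
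\end{lemma}

The proof is in Appendix~\ref{app:envelope}. The idea is that a PU with handicap $z$ minimizes the expectation of $zK_i(x)-\sum_t\theta_i(t)x(t)$. The derivative of this minimum in $z$ is her true expected cost. Her cost may be large for some values of $z$, as in the example of the introduction. Its average, however, is determined by the values of the minimum at the two ends of the interval.

\begin{theorem}[Approximation bound]\label{thm:main}
Let $s=1/H$. For every $\mathcal D$ and all participation requirements, truthful bids in HAVE give
\[
\E\sum_iK_i(x_i)\le(H+1)\,\OPT+2\sum_i\sqrt{(H+1)B_i\Reg_i}.
\]
In particular, the equilibrium of Theorem~\ref{thm:truth} has expected social cost at most $(H+1)\OPT$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:greedy}(a), a PU in $W(t)\setminus S(t)$ has $z_ic_i(t)=\theta_i(t)$. The handicap $z_i$ has no atoms and is independent of $(c_i(t),\theta_i(t))$, so almost surely such a PU has zero cost. Since $z_i\ge1$, almost surely
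\begin{equation}\label{eq:hired}
\sum_{i\in W(t)}c_i(t)\le\sum_{i\in S(t)}z_ic_i(t).
\end{equation}
Put $a_i(t)=(1+s)c_i(t)$. By Lemma~\ref{lem:greedy}(b), applied to the planner's set, the right side is at most $H\sum_ix_i^*(t)\min\{a_i(t),\theta_i(t)\}$.

Bids are published before volunteering, so the planner's schedule $x_i^*$ is a plan of PU $i$. Apply Lemma~\ref{lem:envelope} with $x^\circ=x_i^*$ and $1/s=H$, and sum over $i$. Apart from the regret terms, the resulting bound is
\[
H\,\E\sum_{i,t}x_i^*(t)\Big[\min\{a_i(t),\theta_i(t)\}+\big(a_i(t)-\theta_i(t)\big)^+\Big]+H(1+s)\,\E\sum_ig_i(x_i^*).
\]
The bracket equals $a_i(t)$, so the critical values cancel. What remains is $H(1+s)\OPT=(H+1)\OPT$.
\end{proof}

Optimal volunteering requires the PUs to know $\mathcal D$. In a stationary system, nobody needs to know it.

\begin{corollary}[Learning PUs]\label{cor:learn}
Suppose that the states are i.i.d.\ across slots and the requirements are quotas. There is a volunteering rule that uses only the PU's own costs and prices, takes constant time per slot, and always meets the quota. If all PUs bid truthfully and follow it, the expected social cost is at most
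\[
(H+1)\OPT+4n\bar c\sqrt{H+1}\;T^{3/4}.
\]
\end{corollary}

The rule and the proof are in Appendix~\ref{app:learn}. The rule is a virtual queue that runs on the PU's own device, where it has no effect on her price.

\begin{corollary}[Dominant strategies]\label{cor:offline}
Suppose that all requests are known at the start, and each PU knows her own sets and costs for all $T$ slots. There is a direct mechanism in which truthful reporting is dominant for every outcome of the coins, and whose expected social cost is at most $H+1$ times the off-line optimum. For quota and window requirements it runs in polynomial time.
\end{corollary}

\begin{proof}
Collect all reports and compute the prices of Algorithm~\ref{alg:have}. Give each PU a schedule that maximizes her reported utility, and add the slots in which she is hired. It remains a maximizer, because $g_i$ is nonincreasing.

Fix the other reports. A false report cannot raise any of her prices, and a true report gives her the best schedule at the highest prices. So truthful reporting is dominant. The outcome is that of HAVE with optimal volunteering when $\mathcal D$ is a point mass, and Theorem~\ref{thm:main} applies. The best schedule is found by sorting for a quota, and by a shortest path computation for a window.
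\end{proof}

\begin{corollary}[Payment]\label{cor:pay}
Suppose that the requirements are hard and that FC knows the equilibrium values $u_i=\E\sum_t(p_i(t)-c_i(t))x_i(t)$. With $R_i=-u_i$, which may be an entry fee, HAVE is ex ante individually rational. Its expected total payment is at most $H+1$ times that of any ex ante individually rational on-line mechanism that meets all requirements.
\end{corollary}

\begin{proof}
Retainers do not affect incentives. These retainers make $\E U_i=0$, so the expected payment equals the expected social cost. Any competing mechanism pays at least its own expected social cost, which is at least $\OPT$.
\end{proof}

The method also applies beyond multicover. Let each slot have a public, nonempty, upward-closed family of feasible sets, so that the state consists of this family and the private costs. Let $\mathcal A$ be a deterministic $\beta$-approximation algorithm for the feasible set of least weight. Assume that $\mathcal A$ is \emph{monotone}: a chosen PU stays chosen when her weight falls.

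In Algorithm~\ref{alg:have}, let $\theta_i$ be the supremum of the weights in $[0,\bar\theta]$ at which $\mathcal A$ chooses $i$, or $0$ if there are none. Tell each PU only her own price, and publish no bids. We call this \emph{sealed HAVE}. Write $o_i(t)$ for the pair formed by the family of slot $t$ and $c_i(t)$.

\begin{theorem}[Black-box reduction]\label{thm:blackbox}
Sealed HAVE is long-term truthful. Suppose that, for all $i$ and $t$, the pair $o_i(t+1)$ is conditionally independent of $\omega(1),\dots,\omega(t)$ given $o_i(1),\dots,o_i(t)$. With $s=\sqrt{2/\beta}$, truthful bids and optimal volunteering, its expected social cost is at most $(\beta+\sqrt{2\beta}+1)\OPT$.
\end{theorem}

The proof is in Appendix~\ref{app:blackbox}. The assumption holds if the slots are independent. It also holds if the family process and the $n$ cost processes are mutually independent, with arbitrary dependence over time.

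\section{Performance Evaluation}\label{sec:eval}
We evaluate HAVE analytically, by proving lower bounds for three classes of baselines.

\subsection{Baselines}
The first class consists of all polynomial-time algorithms, even those that are given the true states in advance.

The second consists of the \emph{bid-driven} mechanisms. In each slot, such a mechanism hires a feasible set that depends only on the requirements, its coins, and the requests and bids so far. Further PUs may be added in any way. Both LEPA and HAVE are bid-driven.

The third consists of the \emph{memoryless} auctions for one task. Such an auction applies one fixed pricing rule in every slot, whatever the horizon. The price $p_i$ is a bounded nonnegative function of the current request, the other PUs' current bids, and coins drawn afresh in each slot. The PUs with $b_i\le p_i$ are hired and must form a feasible set. The others may volunteer at price $p_i$. HAVE would be memoryless if its handicaps were removed, or redrawn in every slot.

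\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected ratio $(1-\eta)\ln k$ for a constant $\eta>0$.

(b) Under truthful bids, every bid-driven mechanism has ratio at least $2-1/n$, even for one task, two slots and quota $d=1$.
\end{theorem}

\begin{proof}
(a) Set cover is the case $T=1$, $r_j=1$ and $g_i=0$. It is NP-hard to approximate within $(1-\eta')\ln k$ for every constant $\eta'>0$ \cite{ds}. By Markov's inequality, the best of several runs would achieve $(1-\eta/2)\ln k$ with high probability.

(b) All PUs can perform the task. Slot 1 needs one report and costs $1$ for everyone. Slot 2 needs none, and costs $1$ for a PU $i^*$ and $0$ for the others. Then $\OPT=1$. The set hired in slot 1 is nonempty, and its distribution does not depend on $i^*$. Choose $i^*$ so that this set equals $\{i^*\}$ with probability at most $1/n$. PU $i^*$ always incurs a cost of at least $1$, and with probability at least $1-1/n$ another PU does too.
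\end{proof}

For one task, HAVE has ratio $H_1+1=2$, which matches (b) as $n$ grows. The next theorem shows why the handicaps are kept from slot to slot.

\begin{theorem}\label{thm:memoryless}
Under truthful bids and optimal volunteering, every memoryless auction has ratio $\Omega(\log n/(\log\log n)^2)$. This holds for one task, deterministic costs and a quota with $D=1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:memoryless}.

\section{Conclusion}\label{sec:conclusion}
A permanent random handicap and an option to volunteer turn the greedy multicover auction into a prior-free, long-term truthful mechanism for arbitrary monotone participation requirements. With published bids and optimal volunteering, its social cost ratio is at most the single-slot greedy bound plus one. Two questions remain. One is whether a similar bound can hold in every equilibrium. The other is how to handle a cap on cumulative privacy loss, which limits participation from above and so lies outside our model.

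\appendix

\section{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}
\begin{proof}
The set of all PUs is feasible, so every unfinished task can be performed by an unpicked PU. Hence \textsc{Greedy} finishes all tasks.

(a) The full run and the run without $i$ agree until $i$ is picked. If she is picked at step $m$, then $w_i/|\Gamma_i\cap A_m|\le\pi_m$. Together with $w_i\le\bar\theta$, this gives $w_i\le\theta_i$. If she is never picked, the runs coincide and $\pi_m|\Gamma_i\cap A_m|\le w_i$ at every step. So $\theta_i\le w_i$.

(b) The ratios of successive picks are nondecreasing, because $A$ shrinks. For $u\ge0$, pause the full run after all picks of ratio at most $u$. Let $M(u)$ be the total number of reports still missing. A pick of ratio $\pi$ that supplies $\ell$ missing reports has weight $\pi\ell$, and it contributes $\ell$ to $M(u)$ exactly when $u<\pi$. Therefore
\[
\sum_{i\in S}w_i=\int_0^\infty M(u)\,du .
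\]
Let $m_i(u)$ be the number of unfinished tasks in $\Gamma_i$ at the pause if $i$ is unpicked, and $0$ otherwise. If a task lacks $\ell$ reports, then at least $\ell$ unpicked members of $S^*$ can perform it. Hence $M(u)\le\sum_{i\in S^*}m_i(u)$.

Suppose that $m_i(u)>0$. At the pause, every remaining candidate has ratio greater than $u$. This includes $i$, so $u\,m_i(u)\le w_i\le\bar\theta$. The run without $i$ has reached the same position, and its next step, possibly the appended one, has ratio greater than $u$. So \eqref{eq:theta} gives $u\,m_i(u)\le\theta_i$.

Thus, for $\ell\ge1$, the inequality $m_i(u)\ge\ell$ implies $u\le\min\{w_i,\theta_i\}/\ell$. It follows that
\[
\int_0^\infty m_i(u)\,du\le\sum_{\ell=1}^\Delta\frac{\min\{w_i,\theta_i\}}{\ell}=H\min\{w_i,\theta_i\}.
\]
Summing over $S^*$ proves (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}
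\begin{proof}
We drop the index $i$. We may assume that $\Reg$ and $\E g(x^\circ)$ are finite. The PU's actual cost is then at most $B$ almost surely. For a number $z\in[1,1+s]$, define
\[
J(z)=\min_{\text{plans }x}\ \E\Big[zK(x)-\sum_t\theta(t)x(t)\Big].
\]
Neither the set of plans nor the distribution of $Y$ depends on $z$. The function $J$ is finite and nondecreasing. Backward induction gives a minimizing plan that is measurable in $z$. Adding all slots with $zc(t)\le\theta(t)$ to a plan does not increase the objective. So the minimum is attainable by a PU with handicap $z$, who must work in these slots.

\emph{Step 1: the average cost.} Let $x^z$ be the plan that the PU follows when her handicap is $z$. Put
\[
C(z)=\E K(x^z),\qquad e(z)=\E\Big[zK(x^z)-\sum_t\theta(t)x^z(t)\Big]-J(z)\ge0 .
\]
Her handicap is independent of $Y$. Hence her expected cost is $\frac1s\int_1^{1+s}C(z)\,dz$, and her expected utility given $z$ is $R-(J(z)+e(z))/z$. Therefore
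\[
\bar e:=\frac1s\int_1^{1+s}e(z)\,dz\le(1+s)\Reg .
\]
Let $0<h\le s$ and $z\ge1+h$. Using $x^z$ as a candidate at $z-h$ gives
\[
J(z-h)\le J(z)+e(z)-hC(z).
\]
Integrate over $z$ and use the monotonicity of $J$:
\[
h\int_{1+h}^{1+s}C\le\int_{1+s-h}^{1+s}J-\int_1^{1+h}J+s\bar e\le h\big(J(1+s)-J(1)\big)+s\bar e .
\]
On $[1,1+h]$ we use $C\le B$. This gives
\[
\frac1s\int_1^{1+s}C\le\frac{J(1+s)-J(1)}s+\frac{\bar e}h+\frac{hB}s .
\]
We claim that
\begin{equation}\label{eq:env}
\frac1s\int_1^{1+s}C\le\frac{J(1+s)-J(1)}s+2\sqrt{B\bar e/s}.
\end{equation}
If $\bar e=0$, let $h\to0$. If $0<\bar e\le sB$, take $h=\sqrt{s\bar e/B}$. If $\bar e>sB$, the last term of \eqref{eq:env} is at least $B$ and the claim is immediate. That term is always at most $2\sqrt{(1+1/s)B\Reg}$.

\emph{Step 2: the endpoints.} Since $g\ge0$,
\[
J(1)\ge-\E\sum_t\big(\theta(t)-c(t)\big)^+ .
\]
At $1+s$, use the plan that works when $x^\circ(t)=1$ or $(1+s)c(t)\le\theta(t)$. Since $g$ is nonincreasing,
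\[
J(1+s)\le\E\Big[\sum_tx^\circ(t)\big((1+s)c(t)-\theta(t)\big)^++(1+s)g(x^\circ)\Big]-\E\sum_t\big(\theta(t)-(1+s)c(t)\big)^+ .
\]
For all numbers $c,\theta\ge0$,
\[
\frac{(\theta-c)^+-(\theta-(1+s)c)^+}{s}=\frac1s\int_1^{1+s}c\,\one\{zc\le\theta\}\,dz .
\]
At $(c(t),\theta(t))$, the expectation of the right side is $\E[c(t)\one\{i\in W(t)\}]$, again by independence. Substituting the two endpoint bounds into \eqref{eq:env} proves the lemma.
\end{proof}

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}
\begin{proof}
The rule and its regret analysis are the standard drift-plus-penalty method \cite{neely}. Fix a PU and condition on all handicaps. Her \emph{losses} $\ell_t=(c(t)-p(t))^+\in[0,\bar c]$ are i.i.d. Any truthful strategy that meets the quota has utility
\begin{equation}\label{eq:loss}
R+\sum_t\big(p(t)-c(t)\big)^+-\sum_t\ell_tx(t),
\end{equation}
and only the last sum depends on the strategy.

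Let $f=d/T$, $\eta=\bar c/\sqrt T$ and $q_1=0$. Define
\[
y_t=\one\{\ell_t\le q_t\},\qquad q_{t+1}=\big(q_t+\eta(f-y_t)\big)^+ .
\]
Call a slot \emph{forced} if the unmet quota equals the number of remaining slots, including this one. While her quota is unmet, the PU volunteers if $y_t=1$ or the slot is forced. This always meets the quota.

The queue cannot grow when $q_t\ge\bar c$, so $q_t\le\bar c+\eta$. Hence $d-\sum_ty_t\le q_{T+1}/\eta\le\sqrt T+1$. If some slot is forced, then $x\ge y$ throughout and $\sum_tx(t)=d$. So at most $\sqrt T+1$ forced slots have $y_t=0$, and
\[
\sum_t\ell_tx(t)\le\sum_t\ell_ty_t+\bar c(\sqrt T+1).
\]

Let $\psi(q)=fq-\E(q-\ell_1)^+$ and $\psi^*=\sup_{q\ge0}\psi(q)$. Every schedule $x'$ that meets the quota satisfies $\sum_t\ell_tx'(t)\ge qd-\sum_t(q-\ell_t)^+$ for all $q\ge0$. Its expected loss is therefore at least $T\psi^*$.

On the other hand, $\ell_ty_t=q_ty_t-(q_t-\ell_t)^+$, and $q_t$ is independent of $\ell_t$. So $\E[\ell_ty_t]\le\psi^*+\E[q_t(y_t-f)]$. Summing the inequalities $q_{t+1}^2\le q_t^2+2\eta q_t(f-y_t)+\eta^2$ gives $\sum_tq_t(y_t-f)\le\eta T/2$.

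Altogether, $\Reg\le\eta T/2+\bar c(\sqrt T+1)\le\frac52\bar c\sqrt T$. Apply Theorem~\ref{thm:main} with $B_i=T\bar c$, and note that $2\sqrt{5/2}<4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:blackbox}}\label{app:blackbox}
\begin{proof}
When the others bid truthfully, a PU's prices do not depend on her actions. So the proof of Theorem~\ref{thm:truth} applies. Monotonicity of $\mathcal A$ gives Lemma~\ref{lem:greedy}(a) for its output $S(t)$. Thus $W(t)$ is feasible and \eqref{eq:hired} holds. The handicaps are independent of the states, so
\[
\E\sum_t\sum_{i\in W(t)}c_i(t)\le\beta\,\E\sum_{i,t}z_ic_i(t)x_i^*(t)\le\beta(1+s/2)\OPT .
\]

Let $V_i$ be the least value of $\E K_i(x)$ over schedules chosen on-line from the states. Then $\sum_iV_i\le\OPT$. Compute $V_i$ by backward induction. For each fixed sequence of past decisions, the value at slot $t$ is a function of $o_i(1),\dots,o_i(t)$. This is clear at $t=T$, and the conditional independence assumption carries it from $t+1$ to $t$. Hence $V_i$ is attained by a schedule $x^\circ$ chosen on-line from $o_i$ alone.

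Now let $Y_i$ consist of the other handicaps and the processes $o_i$ and $\theta_i$. It is independent of $z_i$, so the proof of Lemma~\ref{lem:envelope} applies unchanged, and $x^\circ$ is a plan. Since $\theta_i(t)\ge0$, the second term in that lemma is at most $(1+1/s)V_i$. The expected social cost is therefore at most
\[
\big(\beta(1+s/2)+1+1/s\big)\OPT=(\beta+\sqrt{2\beta}+1)\OPT .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:memoryless}}\label{app:memoryless}
\begin{proof}
Scale so that $\bar c=1$, and let every PU be able to perform the task. Suppose that the ratio is at most $\rho$, where $\rho\ge1$. Put
\[
\eta=\frac1{13\rho},\qquad L=\Big\lceil\frac{\ln(2\rho)}{\eta}\Big\rceil .
\]
We derive a contradiction from the assumption $n\eta^L\ge\ln(4n)$. It then follows that
\[
\ln n-\ln\ln(4n)<L\ln(13\rho)=O\big(\rho\ln^2(2\rho)\big),
\]
which proves the theorem.

\emph{Step 1: one slot.} Take a slot with cost vector $c$, followed by two slots with no requests and zero costs. The quota is free to meet. If the first slot needs one report, the expected cost of the PUs hired in it is therefore at most $\rho\min_ic_i$. If it needs none, that cost is zero. Since $p_i$ does not depend on $c_i$, letting $c_i=1/m$ for $m=1,2,\dots$ shows that all prices are almost surely zero in a slot without requests.

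\emph{Step 2: a cost vector with many near-winners.} Consider a slot that needs one report. Draw independent integers $j_i\ge0$ with $\Pr[j_i=j]=(1-\eta)\eta^j$. Put $c_i=(1-\eta)^{j_i}$ and $\mu=\min_ic_i$. Define
\[
X=\sum_ic_i\one\{p_i\ge c_i,\ j_i\ge1\},\qquad Z=\sum_ic_i\one\{p_i\ge(1-\eta)c_i\}.
\]
The price $p_i$ is independent of $j_i$. Shifting the index $j_i$ by one gives $\E X=\eta(1-\eta)\E Z\le\eta\,\E Z$.

Fix $c$ with $\mu\le1/(2\rho)$. By Step 1, a PU of cost $1$ is hired with probability at most $1/2$. Someone is always hired, so $\E[X\mid c]\ge\mu/2$. Since $(1-\eta)^L\le1/(2\rho)$,
\[
\Pr[\mu>1/(2\rho)]\le(1-\eta^L)^n\le\frac1{4n}.
\]
Also $\E[1/\mu]\le n\,\E[1/c_1]\le2n$, so $\E\mu\ge1/(2n)$ by Jensen's inequality. As $\mu\le1$, we obtain
\[
\E X\ge\frac12\Big(\E\mu-\frac1{4n}\Big)\ge\frac{\E\mu}4 .
\]
Thus $\E Z\ge\E\mu/(4\eta)$. So there is a fixed vector $c$ with positive entries such that
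\[
y:=\sum_ic_if_i\ge\frac{\mu}{4\eta},\qquad\text{where } f_i=\Pr[p_i\ge(1-\eta)c_i\mid c].
\]

\emph{Step 3: the instance.} Let $T=3N$, so that the quota is $N$, and let $d_i=\lfloor Nf_i\rfloor$. Each of the first $N$ slots has cost vector $c$ and needs one report. The last $2N$ slots have no requests. PU $i$ has cost $0$ in $N-d_i$ of them, and is hired there. She has cost $2\eta c_i$ in the rest, which we call her \emph{spare} slots. She therefore needs $d_i$ slots from among the first $N$ slots and her spare slots. The planner can use the spare slots, so
\[
\OPT\le N\mu+2\eta\sum_ic_id_i\le6\eta Ny .
\]

By \eqref{eq:loss}, an optimal PU minimizes her expected loss. One option is to take the first $d_i$ of the initial slots with $p_i\ge(1-\eta)c_i$, and to fill any shortfall with spare slots. The number of such initial slots is binomial with mean at least $d_i$ and variance at most $N$. The expected shortfall is thus at most $\sqrt N$, and her optimal expected loss is at most $\eta c_id_i+2\eta c_i\sqrt N$.

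Each spare slot has price zero and loses $2\eta c_i$. In expectation she therefore uses at most $d_i/2+\sqrt N$ spare slots, and works in at least $d_i/2-\sqrt N$ of the first $N$ slots. The expected social cost is at least $Ny/2-O(n\sqrt N)$. Letting $N\to\infty$ shows that the ratio is at least $1/(12\eta)=13\rho/12$, a contradiction.
\end{proof}

\end{document}
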